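\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{\bf Learnable Risk Criteria for Distributed Agents\\ Subject to Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that observe only their own actions and payoffs, and whose payoffs are perturbed by a common i.i.d.\ disturbance. The welfare of an action profile is then random, and a criterion is needed to rank the profiles. We determine all monotone, continuous criteria that finite-state learning rules can maximise in interdependent games as the experimentation rate vanishes. For two or more agents, they are exactly the piecewise affine functions of the worst-case and the best-case welfare. In particular, the only smooth ones are the Hurwicz criteria, and the only risk-averse one is the worst case. One family of algorithms learns all of them without communication. The converse rests on a rigidity theorem for regions that can be recognised with a bounded number of comparisons. We also show by an example that an algorithm previously proposed for the best case can select a profile that is suboptimal under every disturbance.
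\end{abstract}

\section{Introduction}\label{Sec:Intro}

Large engineered systems are often run by many local controllers that have no model of the plant and cannot exchange measurements. When such a system is exposed to disturbances, its designer has to decide what good performance means. The operator of a set of freeway ramps, for instance, might care about the total travel time on an average day, on the worst day, or about a compromise between good and bad days.

Without disturbances, the algorithm of Marden, Young and Pao~\cite{MYP} learns the profiles of maximum welfare from payoffs alone. Each agent stores an action, a payoff and a mood, and accuracy is gained by lowering an experimentation rate, at no cost in memory. Ramesh, Schmitt and Lygeros~\cite{RSL} added disturbances to this model. They made the agents ignore payoff changes of at most $\rho$, and stated that the resulting algorithm maximises the welfare under the most favourable disturbance. That objective emerged from their analysis and was not a design choice. We ask which objectives a designer could have chosen. Can agents of this kind be pessimistic? Can they take any attitude in between?

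Our main contribution is a complete answer. A criterion can be learnt by a finite-state rule if and only if it is a piecewise affine function of the worst-case and the best-case welfare. The two restrictions have different causes. Finite memory makes the probabilities of the disturbances irrelevant. Decentralisation forces piecewise affinity, a restriction that a single agent does not face. To our knowledge, our algorithm is the first finite-state, completely uncoupled rule for the worst case. It appears to be the first for the best case too, because Theorem~4.2 of~\cite{RSL} does not hold as stated (Example~\ref{Ex:Counter}).

The algorithm takes its moods and the spreading of discontent from trial and error learning~\cite{Young09,PY,MYP}, and its tolerance $\rho$ from~\cite{RSL}. Explicit one-bit messages were used in~\cite{MB}, and a payoff-dependent probability of becoming discontent appears in~\cite{SM}. Other work on random payoffs aims at expected values~\cite{MYAS,BL,TLM}, usually by averaging over windows that grow with the required accuracy. The effect of entropic risk on equilibrium selection in coordination games is studied in~\cite{MGZ}. The first step of our converse, Lemma~\ref{Lem:Support}, combines two known ideas: the finite-memory bound of Hellman and Cover~\cite{HC}, and the reduction to extreme outcomes of Arrow and Hurwicz~\cite{AH}. Milnor~\cite{Milnor} obtained the Hurwicz criterion from axioms that include linearity, whereas here affinity is a consequence of the information structure. The closest result we know to our rigidity theorem is due to Basit et al.~\cite{BCSTT}, who use incidence bounds to separate semilinear sets from other semialgebraic sets. We need a statement about arbitrary continuous graphs, and prove it by a different method.

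Section~\ref{Sec:Prob} sets out the model and the algorithm, and Section~\ref{Sec:Prelim} collects known results. Section~\ref{Sec:Main} contains the characterisation, Section~\ref{Sec:Ex} gives examples and Section~\ref{Sec:Concl} concludes. The supporting proofs are in the appendices.

\section{Problem Formulation}\label{Sec:Prob}

Fix agents $N=\{1,\dots,n\}$ with $n\ge2$, and finite action sets $\A_i$ with $|\A_i|\ge2$. Let $\A=\prod_i\A_i$. A game consists of a finite set $\mathbb W$ of disturbances, a fully supported distribution $\mathbf P_w$ on it, and utilities $\U_i:\A\times\mathbb W\to\R$. In each step a disturbance is drawn independently from $\mathbf P_w$, and each agent observes only its own action and payoff. The welfare is $\W(a,w)=\sum_i\U_i(a,w)$, and its minimum and maximum over $w$ are written $\W_{\min}(a)$ and $\W_{\max}(a)$. We use the games of~\cite{RSL}, without normalising the payoffs to $[0,1)$.

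\begin{definition}\label{Def:Games}
For $M>0$ and $\rho\ge0$, the class $\mathcal G(M,\rho)$ contains the games such that
\begin{enumerate}[label=\roman*.]
\item $|\U_i(a,w)|\le M$ and $|\U_i(a,w)-\U_i(a,w')|\le\rho$ for all $i,a,w,w'$;
\item (\emph{interdependence}) for all $a$, $w$ and nonempty $J\subsetneq N$, there are $i\notin J$, $a'_J$ and $w'$ with
\[
|\U_i(a'_J,a_{-J},w')-\U_i(a,w)|>\rho .
\]
\end{enumerate}
\end{definition}

A \emph{learning rule} gives each agent a set of internal states and an initial state. For each $\eps\in(0,1)$, it specifies the probability $\sigma_i^\eps(a_i\mid z_i)$ of playing $a_i$ in state $z_i$, and the probability $\tau_i^\eps(z_i'\mid z_i,a_i,u_i)$ of then moving to $z_i'$ on receiving $u_i$. The agents randomise independently. The rule is \emph{finite-state} if, for each $i$ and each finite set $R$ of payoffs, there is a finite set $\mathbb Z_i(R)$ of states, containing the initial one, that agent $i$ cannot leave for any $\eps$ while its payoffs lie in $R$. In every game the long-run frequencies
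\[
\pi^\eps(a):=\lim_{T\to\infty}\frac1T\sum_{k<T}\mathbf P(a_k=a)
\]
then exist.

\begin{remark}
The rules of~\cite{Young09,PY,MYP,RSL} are finite-state. So is a rule that stores the set of all action--payoff pairs seen so far. We impose no regularity, not even measurability, on the dependence on $\eps$ or on the payoffs.
\end{remark}

\begin{definition}\label{Def:Crit}
A \emph{criterion} assigns a real number $V(\nu)$ to each finitely supported distribution $\nu$ on $\R$, in such a way that
\begin{enumerate}[label=\roman*.]
\item $V(\delta_t)=t$ for all $t$;
\item $V(\nu)\le V(\nu')$ whenever $\nu'$ first-order stochastically dominates $\nu$;
\item $f(x,y):=V(\tfrac12\delta_x+\tfrac12\delta_y)$ is continuous on $\R^2$.
\end{enumerate}
We write $V(a)$ for the value of the law of $\W(a,w)$. The criterion is \emph{learnable} if, for all $M$ and $\rho$, there is a finite-state rule such that, in every game of $\mathcal G(M,\rho)$, we have $\lim_{\eps\to0}\pi^\eps(a)=0$ for each profile $a$ that does not maximise $V$.
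\end{definition}

The mean, quantiles, conditional value at risk and entropic certainty equivalents are criteria. So are the \emph{Hurwicz criteria} $(1-\alpha)\W_{\min}+\alpha\W_{\max}$, for $\alpha\in[0,1]$.

We now describe our algorithm. The agents know $n$, $M$ and $\rho$ and start at the same time, but they need no identities. The parameters are finitely many affine functions $L_l(x,y)=\alpha_lx+\beta_ly+\gamma_l$ with $\alpha_l,\beta_l\ge0$, and nonempty sets $\Lambda_1,\dots,\Lambda_m$ of their indices. Choose $c$ so large that
\begin{equation}\label{Eq:Local}
\ell_l(u,\bar u):=c+\alpha_lu+\beta_l\bar u+\gamma_l/n\ \ge\ 1\qquad\text{for all $l$ and all }u,\bar u\in[-M,M].
\end{equation}

The basic operation is a \emph{call}. It lasts for $n-1$ pairs of steps, during which each agent holds a fixed baseline action $\bar a_i$. Some agents, the callers, are \emph{informed} from the outset. An informed agent plays uniformly at random in every step. An uninformed agent plays $\bar a_i$, and becomes informed at the end of a pair if its two payoffs in that pair differ by more than $\rho$. An agent \emph{hears} the call if it is informed when the call ends.

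Play is divided into rounds of fixed length. Between rounds, an agent is either discontent, or content with a baseline action $\bar a_i$, a benchmark payoff $\bar u_i$ and a label $j\le m$. All agents start discontent. There is a \emph{motion} ``adopt $j$'' for each label $j$, and a motion ``quit $l$'' for each index $l$. A round has four stages.
\begin{enumerate}
\item \textbf{Sample.} Each discontent agent draws $\bar a_i$ uniformly. Every agent plays $\bar a_i$ for one step and receives a payoff $u_i$.
\item \textbf{Propose.} A discontent agent supports ``adopt $j$'' for a uniformly drawn $j$. A content agent with label $j$ draws $l$ uniformly from $\Lambda_j$. It supports ``quit $l$'' with probability $\eps^{\ell_l(u_i,\bar u_i)}$, and otherwise supports nothing. Every agent draws a \emph{seat} uniformly from $\{1,\dots,n\}$.
\item \textbf{Vote.} In a fixed order, one call is held for each pair of a motion and a seat. Its callers are the supporters of that motion who drew that seat. An agent regards a motion as \emph{carried} if it hears all $n$ calls for it. A last call, the \emph{alarm}, has the discontent agents as its callers.
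\item \textbf{Update.} A discontent agent that regards ``adopt $j$'' as carried becomes content, with state $[\bar a_i,u_i,j]$. A content agent becomes discontent if it heard the alarm or regards a motion to quit as carried. The other agents keep their states.
\end{enumerate}
Each agent stores at most three payoffs, together with a number of bits that depends on neither $\eps$ nor the game. The rule is therefore finite-state.

\section{Preliminaries}\label{Sec:Prelim}

For a finite set $\mathbb Z$ and $z\in\mathbb Z$, let $\mathcal T_z$ be the set of spanning trees on $\mathbb Z$ with all edges directed towards $z$.

\begin{theorem}[Markov chain tree theorem, see~\cite{LR}]\label{Thm:Tree}
If a transition matrix $P$ on $\mathbb Z$ has a single recurrence class, then its stationary probability at $z$ is proportional to $\sum_{T\in\mathcal T_z}\prod_{(x,y)\in T}P(x,y)$.
\end{theorem}

Example~\ref{Ex:Counter} uses the following consequence~\cite[Theorem~4]{Young93}. Suppose that $P^\eps\to P^0$, that $P^\eps$ is irreducible and aperiodic for $\eps>0$, and that each nonzero entry is asymptotic to a positive multiple of some power $\eps^r$. The exponent $r$ is the \emph{resistance} of the transition. Weight each ordered pair of recurrence classes of $P^0$ by the least total resistance of a path from one to the other. The \emph{stochastic potential} of a class is the least weight of a spanning tree on the classes directed towards it. The \emph{stochastically stable} states, those with positive limiting stationary probability, are exactly the states in the classes of least potential.

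We call a continuous function on $\R^2$ \emph{piecewise affine} if, for each bounded set, there are finitely many affine functions such that it agrees with one of them at every point of the set. On a closed square, the lines where two of these functions coincide cut out finitely many convex cells. By continuity the function is affine on each cell, and the affine functions that occur in this way are its \emph{components}.

\begin{theorem}[{Ovchinnikov~\cite[Theorem~4.1]{Ov}}]\label{Thm:MaxMin}
On a closed square, a piecewise affine function with components $L_l$ equals $\max_{j\le m}\min_{l\in\Lambda_j}L_l$ for some nonempty index sets $\Lambda_1,\dots,\Lambda_m$.
\end{theorem}

We also need a form of Steinhaus' theorem, which follows from the continuity of translation in $L^1$.

\begin{lemma}\label{Lem:Steinhaus}
Let $\Omega\subset\R^d$ have finite positive Lebesgue measure and let $L\ge1$. There is $\delta>0$ such that $\Omega\cap\bigcap_{l=1}^L(\Omega-v_l)$ has positive measure whenever all $|v_l|<\delta$.
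\end{lemma}

\section{Characterising the Learnable Criteria}\label{Sec:Main}

We state the characterisation first. We then find the long-run behaviour of the algorithm, derive the restrictions that every finite-state rule must obey, and combine the two.

\subsection{Main Result}

\begin{theorem}\label{Thm:Main}
A criterion $V$ is learnable if and only if both of the following hold:
\begin{enumerate}[label=\roman*.]
\item $V(\nu)=f(\min\operatorname{supp}\nu,\ \max\operatorname{supp}\nu)$ for every $\nu$;
\item $f$ is piecewise affine.
\end{enumerate}
In that case the algorithm of Section~\ref{Sec:Prob} learns $V$ for suitable parameters, and $\liminf_{\eps\to0}\pi^\eps(a)>0$ for every maximiser $a$.
\end{theorem}

Call $V$ \emph{risk-averse} if it never exceeds the mean, and \emph{risk-seeking} if it is never below the mean.

\begin{corollary}\label{Cor:Main}
If $f$ is continuously differentiable on $\{x<y\}$, then $V$ is learnable if and only if it is a Hurwicz criterion. The worst case is the only learnable risk-averse criterion, and the best case is the only learnable risk-seeking criterion.
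\end{corollary}

The proofs are given in Section~\ref{Sec:ProofMain}.

\subsection{Settled States}

Fix a game in $\mathcal G(M,\rho)$ and let $\theta:=(\min_w\mathbf P_w(w)/|\A|)^{2(n-1)}$. A call can be missed, but a disturbance cannot imitate one.

\begin{lemma}\label{Lem:Call}
In a call without callers, the baseline profile is played throughout and nobody hears the call. A call with at least one caller is heard by everybody with probability at least $\theta$, conditionally on the past.
\end{lemma}

Observed between rounds, the algorithm is a Markov chain. Let $D$ be the state in which all agents are discontent. A state is \emph{mixed} if it has agents of both moods. The \emph{settled} state $z(a,w,j)$ is the one in which every agent $i$ is content with state $[a_i,\U_i(a,w),j]$. Its score is
\begin{equation}\label{Eq:Score}
s(z):=\min_{l\in\Lambda_j}L_l\big(\W_{\min}(a),\W(a,w)\big).
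\end{equation}
We write $\asymp$ for equality up to positive factors bounded away from $0$ and $\infty$ uniformly in $\eps$.

\begin{lemma}\label{Lem:Stationary}
Every reachable state is $D$, mixed or settled, and the chain on these states is irreducible. Its stationary distribution $\mu^\eps$ gives the mixed states total mass at most $\mu^\eps(D)/\theta$. Every settled state $z$ is reachable, and
\[
\mu^\eps(z)\asymp\mu^\eps(D)\,\eps^{-nc-s(z)}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{App:Lemmas}. The minimum in~\eqref{Eq:Score} arises because a settled state is most easily left under the worst disturbance. A maximum will arise because the settled states with the best benchmarks last longest.

\subsection{Trees and Comparisons}

We now turn to arbitrary finite-state rules. Changing $\mathbf P_w$ alters each product in Theorem~\ref{Thm:Tree} by a bounded factor, which leads to the first restriction.

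\begin{lemma}\label{Lem:Support}
A learnable criterion satisfies condition~i of Theorem~\ref{Thm:Main}.
\end{lemma}

Each of these products also splits into factors that depend on the payoffs of one agent only. A choice between two profiles is therefore settled by a bounded number of comparisons between privately computed numbers, in the following sense.

\begin{definition}\label{Def:Comp}
A function $\Phi:\R^d\to\R$ is \emph{decided by $\kappa$ comparisons} on $E\subset\R^d$ if, for every finite $F\subset E$, there are maps $h,g:F\to\R^\kappa$ with the following property. No two pairs $(p,q),(p',q')\in F^2$ with $\Phi(p-q)>0>\Phi(p'-q')$ satisfy
\[
\{r:h_r(p)>g_r(q)\}=\{r:h_r(p')>g_r(q')\}.
\]
\end{definition}

\begin{lemma}\label{Lem:Comp}
Let $V$ be learnable and let $(x_0,y_0)\in\R^2$. Then, for some $\kappa$, the function
\[
\Phi(x,y,t):=f(x_0+x,y_0+y)-f(x_0,y_0)-t
\]
is decided by $\kappa$ comparisons on a dense subset of some cube in $\R^3$.
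\end{lemma}

These two lemmas are also proved in Appendix~\ref{App:Lemmas}. The maps $h$ and $g$ are arbitrary and may change with $F$. Even so, they can only recognise regions with locally polyhedral boundaries.

\begin{theorem}[Rigidity]\label{Thm:Rigid}
Let $d\ge2$, and let $\varphi:\R^{d-1}\to\R$ be continuous with $\varphi(0)=0$ and graph $\Gamma$. Suppose that $\Phi(s,t)=\varphi(s)-t$ is decided by $\kappa$ comparisons on a dense subset of a cube in $\R^d$. Then a neighbourhood of $0$ in $\Gamma$ lies in a finite union of hyperplanes.
\end{theorem}

The proof is presented in Appendix~\ref{App:Rigid}.

\subsection{Proof of the Main Result}\label{Sec:ProofMain}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Suppose that $V$ is learnable. Condition~i is Lemma~\ref{Lem:Support}. By Lemma~\ref{Lem:Comp} and Theorem~\ref{Thm:Rigid}, each point of $\R^2$ has an open neighbourhood over which the graph of $f$ lies in finitely many planes. The vertical planes project to lines. Off these lines, $f$ agrees at each point with one of finitely many affine functions, and by continuity it does so on the lines as well. Compactness gives condition~ii.

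Conversely, assume i and ii, and fix $M$ and $\rho$. Apply Theorem~\ref{Thm:MaxMin} to $f$ on $[-nM,nM]^2$. The function $f$ is nondecreasing in each argument, so its components have nonnegative slopes. They can therefore serve, with the sets $\Lambda_j$, as the parameters of the algorithm. Since $\beta_l\ge0$,
\[
\max_{w,j}\,s\big(z(a,w,j)\big)=\max_j\min_{l\in\Lambda_j}L_l\big(\W_{\min}(a),\W_{\max}(a)\big)=V(a).
\]
By~\eqref{Eq:Local}, $nc+s(z)\ge n$ for every settled $z$. Lemma~\ref{Lem:Stationary} thus shows that $\mu^\eps$ concentrates on the settled states of largest score, and that each of them keeps a mass bounded away from zero. Their baseline profiles are exactly the maximisers of $V$. In a round that starts in a settled state, nobody calls with probability at least $1-n\eps$, and the baseline profile is then played throughout. Hence $\pi^\eps(a)$ differs by $o(1)$ from the mass of the settled states with baseline $a$.
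\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Main}]
The Hurwicz criteria satisfy i and ii. If $f$ is piecewise affine and continuously differentiable on $\{x<y\}$, then its gradient there is continuous and locally takes finitely many values, so it is constant. The identity $f(t,t)=t$ and monotonicity give $f=(1-\alpha)x+\alpha y$ on $\{x\le y\}$, with $\alpha\in[0,1]$.

If $V$ is learnable and risk-averse, then for $x<y$ and $0<t<1$,
\[
x\le f(x,y)=V\big((1-t)\delta_x+t\delta_y\big)\le(1-t)x+ty .
\]
Letting $t\to0$ gives $f(x,y)=x$. The risk-seeking case is symmetric.
\end{proof}

\section{Examples}\label{Sec:Ex}

The first example shows why the benchmarks must be recorded under one and the same disturbance. The second illustrates the boundary drawn by Theorem~\ref{Thm:Main}.

\begin{table}[h]
\centering
\caption{Payoffs $(u_1,u_2)$ in Example~\ref{Ex:Counter}}\label{Tab:Game}
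\begin{tabular}{|c|c|c|}
\hline
$(a_1,a_2)$ & $w=1$ & $w=2$\\ \hline\hline
$(0,0)$ & $(0.9,\,0.7)$ & $(0.7,\,0.9)$\\
$(1,1)$ & $(0.85,\,0.85)$ & $(0.85,\,0.85)$\\
$(0,1)$, $(1,0)$ & $(0,\,0)$ & $(0,\,0)$\\ \hline
\end{tabular}
\end{table}

\begin{example}\label{Ex:Counter}
In the algorithm of~\cite{RSL}, a discontent agent plays uniformly, and a content agent deviates from its baseline action with probability $\eps^c$, where $c>n$. A content agent keeps its state if it did not deviate and its payoff is within $\rho$ of its benchmark. Any other agent stores its action and its payoff $u_i$, and becomes content with probability $\eps^{1-u_i}$ and discontent otherwise.

The game in Table~\ref{Tab:Game} is interdependent with $\rho=0.2$. Under either disturbance, the welfare is $1.7$ at $(1,1)$ and $1.6$ at $(0,0)$. At $\eps=0$ the recurrence classes are the all-discontent class and seven absorbing content states. Four of these have baseline $(0,0)$ and benchmarks in $\{0.7,0.9\}^2$, and there is one for each other profile. Every remaining state leads to the discontent class, because a discontent agent can move the other agent's payoff by at least $0.7>2\rho$.

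Leaving an absorbing state requires a deviation, of resistance $c$, and one deviation suffices to reach the discontent class. A path from that class to an absorbing state must also contain, for each agent, the acceptance of its final benchmark. The potential of an absorbing state is therefore at least $6c+\sum_i(1-\bar u_i)$, and that of the discontent class is at least $7c$.

Let $z^*$ be the absorbing state with baseline $(0,0)$ and benchmarks $(0.9,0.9)$. It is reached from the discontent class in two steps. First, $(0,0)$ is played under $w=1$ and only agent~1 becomes content. Next, $(0,0)$ is played under $w=2$, agent~1 tolerates the payoff $0.7$, and agent~2 becomes content. This path has resistance $0.2$, so $z^*$ has potential $6c+0.2$. Every other class has potential at least $6c+0.3$.

Thus $z^*$ is the only stochastically stable state. Its profile is inferior under every disturbance, and its benchmarks match no single disturbance. This contradicts statements~i and~ii of~\cite[Theorem~4.2]{RSL}, and shows that the algorithm learns no criterion at all. In our algorithm, the unanimous vote prevents the agents from recording their benchmarks at different times.
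\end{example}

\begin{example}
For the worst case, take the single function $L(x,y)=x$. The benchmarks are then unused, and a content agent supports quitting with probability $\eps^{c+u_i}$. Replace $0.85$ by $0.75$ in Table~\ref{Tab:Game}. Each agent's own worst payoff is now higher at $(1,1)$ than at $(0,0)$. The algorithm nevertheless selects $(0,0)$, which is correct, since the two agents never have their bad outcomes together there.

The criterion $\min\{\frac12(\W_{\min}+\W_{\max}),\ \W_{\min}+1\}$ gives limited credit for favourable disturbances, and is learnable. The criterion $\log\big(\frac12e^{\W_{\min}}+\frac12e^{\W_{\max}}\big)$ is not learnable for any $n\ge2$. A single agent can learn it with a finite-state rule. It stores the smallest and largest payoff seen for each action, plays the action that currently looks best, and experiments with probability $\eps$.
\end{example}

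\section{Conclusions}\label{Sec:Concl}

Distributed finite-state agents can maximise exactly the piecewise affine criteria of the worst-case and best-case welfare. Optimism is therefore not forced on them, and robust optimisation is possible without communication. Any criterion that weighs the probabilities of the disturbances, or trades off the two extremes along a curve, requires a rule that is not finite-state. Our guarantees concern long-run frequencies, and we make no claim about the speed of convergence. The impossibility results allow the agents to know $n$ and to start together. The algorithm uses both assumptions, and we do not know whether they can be dropped.

\appendix

\section{Proof of Lemmas}\label{App:Lemmas}

\begin{proof}[Proof of Lemma~\ref{Lem:Call}]
While nobody is informed, $\bar a$ is played and any two payoffs of an agent differ by at most $\rho$. So nobody becomes informed. Now suppose that the informed set $J$ is nonempty and proper at the start of a pair of steps. Fix any $w$, and take $i$, $a'_J$ and $w'$ from Definition~\ref{Def:Games} for $(\bar a,w,J)$. With probability at least $(\min_w\mathbf P_w(w)/|\A|)^2$, the two steps are $(\bar a,w)$ and $(a'_J,\bar a_{-J},w')$, and then $i$ becomes informed. At most $n-1$ such events inform everybody.
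\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Stationary}]
An agent is a caller for at most one pair of a motion and a seat. By Lemma~\ref{Lem:Call}, nobody regards a motion as carried unless all $n$ agents support it. If they all do, then with probability at least $n!\,n^{-n}\theta^n$ their seats are distinct and everybody regards it as carried.

It follows that an agent can become content only in a round that starts in $D$. Hence an all-content state can be entered only from $D$, and all its benchmarks come from one sampling step. Such a state is settled. For every settled $z$, the transition probability $P(D,z)$ is positive and independent of $\eps$. From a mixed state, nobody becomes content and everybody hears the alarm with probability at least $\theta$. The chain then moves to $D$.

Let $z=z(a,w,j)$, and let $e(z)$ be the probability of leaving $z$ in one round. No alarm is raised, so leaving requires unanimous support for some ``quit $l$''. The probability of such support is
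\[
\sum_{w'}\mathbf P_w(w')\sum_{l\in\Lambda_j}|\Lambda_j|^{-n}\,\eps^{\,nc+L_l(\W(a,w'),\W(a,w))}.
\]
Since $\alpha_l\ge0$, the smallest exponent is $nc+s(z)$. By the first paragraph, $e(z)\asymp\eps^{nc+s(z)}$. In particular $D$ is accessible from every reachable state, which gives irreducibility.

The balance equations at $z$ and at $D$ give
\[
\mu^\eps(z)\,e(z)=\mu^\eps(D)\,P(D,z),\qquad \mu^\eps(D)\ge\theta\,\mu^\eps(\text{mixed states}),
\]
and the lemma follows.
\end{proof}

The next two proofs share a family of test games and a formula for their frequencies.

\medskip\noindent\textbf{Test games.}
Let $d\ge3$, $\mathbb W=\{1,\dots,d-1\}$ and $b\in\R^d$. Put $\rho:=2\|b\|_\infty+4$ and $M:=3n\rho$. Name one action of each agent $0$, and let $|a|$ count the agents that do not play $0$. For $p,q\in[-1,1]^d$, define the game $G(p,q)$ as follows.
\begin{itemize}
\item At a \emph{risky} profile, $|a|=n$, we set $\U_1=b_w+p_w$, $\U_2=-q_w$ and $\U_i=0$ for $i>2$.
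\item At the \emph{safe} profile, $|a|=0$, we set $\U_1=b_d+p_d$, $\U_2=-q_d$ and $\U_i=0$ for $i>2$.
\item At any other profile, $\U_i=-3\rho|a|-\rho\,\mathbf 1\{w=1\}$ for all $i$.
\end{itemize}
At safe and risky profiles, all payoffs and the welfare lie in $[-\rho/2,\rho/2]$. Any one agent can change $|a|$ by one. As $n\ge2$, this never links the safe profile to a risky one, so it changes every payoff by more than $\rho$. Hence $G(p,q)\in\mathcal G(M,\rho)$, and the largest deviation caused by the disturbance is exactly $\rho$. Profiles that are neither safe nor risky have welfare below $-\rho/2$, and maximise no criterion.

\medskip\noindent\textbf{Frequencies.}
Take a rule that learns $V$ on $\mathcal G(M,\rho)$. Let $R_i$ be the set of payoffs of agent $i$ in $G(p,q)$, let $\mathbb Z=\prod_i\mathbb Z_i(R_i)$, and let $z^0$ be the initial state. The chain on $\mathbb Z$ may be reducible, so we restart it with probability $\eta\in(0,1)$:
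\begin{equation}\label{Eq:Restart}
P_\eta(z,z')=\eta\,\mathbf 1\{z'=z^0\}+(1-\eta)\sum_{a,w}\mathbf P_w(w)\prod_i\sigma_i^\eps(a_i\mid z_i)\,\tau_i^\eps\big(z_i'\mid z_i,a_i,\U_i(a,w)\big).
\end{equation}
This chain has one recurrence class. Its stationary distribution is the Abel mean $\eta\sum_k(1-\eta)^kP_0^k(z^0,\cdot)$, which tends to the Ces\`aro limit as $\eta\to0$. For $S\subset\A$, put
\begin{equation}\label{Eq:Q}
Q(S):=\sum_{z\in\mathbb Z}\ \sum_{a\in S}\ \prod_i\sigma_i^\eps(a_i\mid z_i)\sum_{T\in\mathcal T_z}\ \prod_{(x,y)\in T}P_\eta(x,y).
\end{equation}
By Theorem~\ref{Thm:Tree},
\begin{equation}\label{Eq:Freq}
\pi^\eps(S)=\lim_{\eta\to0}Q(S)/Q(\A).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{Lem:Support}]
Suppose that $\nu$ and $\nu'$ have the same support $\{b_1,\dots,b_{d-1}\}$ and that $V(\nu)<V(\nu')$. Then $d\ge3$. Choose $b_d$ strictly between the two values, and consider $G(0,0)$ with the two disturbance distributions given by $\nu$ and $\nu'$. As $\eps\to0$, the frequency of the risky profiles must tend to $0$ in the first game and to $1$ in the second. Let $\lambda$ bound the ratios of the two distributions in both directions. The set $\mathbb Z$ is the same in both games, and the entries~\eqref{Eq:Restart} differ by a factor of at most $\lambda$. By~\eqref{Eq:Q} and~\eqref{Eq:Freq}, the frequencies differ by a factor of at most $\lambda^{2|\mathbb Z|}$ for every $\eps$. This is a contradiction, so $V$ depends only on the support.

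Now let the support of $\nu$ have minimum $x$ and maximum $y>x$. Moving all the mass strictly between them to $x$, or to $y$, gives distributions $\nu^-$ and $\nu^+$ with support $\{x,y\}$. Then $f(x,y)=V(\nu^-)\le V(\nu)\le V(\nu^+)=f(x,y)$. The case $x=y$ is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Comp}]
Take $d=3$, a uniform $\mathbf P_w$ and $b=(x_0,y_0,f(x_0,y_0))$. In $G(p,q)$, the value of a risky profile minus that of the safe profile is $\Phi(p-q)$.

The set $R_1$ depends only on $p$, the set $R_2$ only on $q$, and the other sets $R_i$ are fixed. For an integer $k$, let $E_k$ be the set of $p$ for which $\mathbb Z_1(R_1(p))$ and $\mathbb Z_2(R_2(p))$ both have at most $k$ elements. These sets cover $[-1,1]^3$. By Baire's theorem, some $E_k$ contains a dense subset $E$ of a cube.

For $p,q\in E$, add unreachable absorbing states so that agents~1 and~2 have exactly $k$ states each. Number these states $1,\dots,k$, starting with the initial one. The numbering for agent~1 is chosen as a function of $p$, and that for agent~2 as a function of $q$. In~\eqref{Eq:Restart} and~\eqref{Eq:Q}, the factors with $i=1$ now depend only on $p$, those with $i=2$ only on $q$, and the rest on neither. Multiplying out gives
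\[
Q(\text{risky})=\sum_{j=1}^K\xi_j(p)\chi_j(q),\qquad Q(\text{safe})=\sum_{l=1}^K\xi'_l(p)\chi'_l(q).
\]
The factors are nonnegative and depend on $\eps$ and $\eta$, but $K$ depends on none of $p,q,\eps,\eta$.

Let $F\subset E$ be finite. By learnability and~\eqref{Eq:Freq}, we can choose $\eps$ and then $\eta$ so that, on $F^2$,
\[
\Phi(p-q)>0\ \Rightarrow\ Q(\text{risky})>K\,Q(\text{safe}),\qquad
\Phi(p-q)<0\ \Rightarrow\ Q(\text{safe})>K\,Q(\text{risky}).
\]
These finitely many strict inequalities survive if all zero values of the factors are replaced by a sufficiently small positive number. In the first case, some term of $Q(\text{risky})$ exceeds every term of $Q(\text{safe})$. In the second case, none does. The two cases are thus distinguished by the $\kappa=K^2$ comparisons between terms. These have the form $h_{jl}(p)>g_{jl}(q)$, with $h_{jl}=\xi_j/\xi'_l$ and $g_{jl}=\chi'_l/\chi_j$.
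\end{proof}

\section{Proof of the Rigidity Theorem}\label{App:Rigid}

We call the first $d-1$ coordinates of $\R^d$ horizontal and the last one vertical, and write $e_d$ for the vertical unit vector. We begin with a variant of the classical argument for Cauchy's functional equation.

\begin{lemma}\label{Lem:Sum}
Let $C,C'\subset\R^d$ be compact sets whose horizontal projections have positive measure. If $C+C'\subset\Gamma$ and $0\in C'$, then a neighbourhood of $0$ in $C'$ lies in a hyperplane.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem:Steinhaus}, there is $\delta>0$ such that, whenever $|s|,|s'|<\delta$, each of the two projections contains a triple of the form $u,\ u+s,\ u+s+s'$. Suppose that $v_1,v_2\in C$ and $v_1',v_2'\in C'$, and that $v_1-v_2$ and $v_1'-v_2'$ have the same horizontal part $s$. Then $v_1+v_2'$ and $v_2+v_1'$ are points of $\Gamma$ with the same horizontal part. They are therefore equal, and $v_1-v_2=v_1'-v_2'$.

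For $|s|<\delta$ such differences exist in both sets, so their vertical part is a function $\psi(s)$ of $s$ alone. The triples give $\psi(s+s')=\psi(s)+\psi(s')$ whenever $|s|,|s'|,|s+s'|<\delta$. Since $\psi$ is also bounded, it is linear near $0$. The points of $C'$ near $0$ lie on its graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Rigid}]
We first pass to a limit in which $h$ and $g$ are continuous. There, the comparisons that are tied at a typical pair on the boundary turn out to confine the first point to a hyperplane. There are only $2^\kappa$ possible sets of ties, and this will limit the number of hyperplanes.

\medskip\noindent\textbf{Step 1: a limit of the comparisons.}
Let $E$ be the given dense subset of the closed cube $B$. Choose finite sets $F_m\subset E$ whose uniform distributions converge weakly to the uniform distribution on $B$, and take $h,g$ for $F_m$ from Definition~\ref{Def:Comp}. For each $r$, list the $2|F_m|$ numbers $h_r(p)$ and $g_r(q)$ in increasing order, with values of $h_r$ placed before equal values of $g_r$. Replace each number by its position in the list divided by $2|F_m|$. This changes no comparison. Afterwards, an interval of length $t$ contains $g_r(q)$ for at most a fraction $2t+1/|F_m|$ of the points $q$.

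Along a subsequence, the law of $(p,h(p),g(p))$, for $p$ uniform on $F_m$, converges weakly to a probability measure $\mu$ on $B\times[0,1]^{2\kappa}$. Let $X$ be its support, and write its points as $x=(\hat x,h(x),g(x))$. The limit has two properties.
\begin{enumerate}[label=(P\arabic*)]
\item Under $\mu$, the position $\hat x$ is uniform on $B$, and the law of each $g_r$ has no atoms.
\item Let $x,y,x',y'\in X$. Suppose that, for each $r$, the numbers $h_r(x)-g_r(y)$ and $h_r(x')-g_r(y')$ are nonzero and have the same sign. Then $\Phi(\hat x-\hat y)\,\Phi(\hat x'-\hat y')\ge0$.
\end{enumerate}
Property (P1) follows from the choice of $F_m$ and the bound on intervals. For (P2), a violation is an open condition on the four points. Every neighbourhood of a point of $X$ contains sample points for all large $m$ in the subsequence. A violation would therefore occur in some $F_m$, contrary to Definition~\ref{Def:Comp}.

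Fix a countable base of open sets of $X$. Call $(x,y)\in X^2$ an \emph{edge} if $\hat x-\hat y\in\Gamma$, and let
\[
I(x,y):=\{r:h_r(x)=g_r(y)\}.
\]
For $I\subset\{1,\dots,\kappa\}$, write $h_I=(h_r)_{r\in I}$, and likewise $g_I$. An \emph{$I$-box} is a product $G\times H$ of basic sets on which $h_r(x)-g_r(y)$ has a constant nonzero sign for each $r\notin I$. Every pair $(x,y)$ lies in an $I(x,y)$-box.

Call $y$ \emph{two-sided} if, for every basic set $H\ni y$, the set $\hat H=\{\hat y':y'\in H\}$ contains points vertically above and below $\hat y$. Each $\hat H$ is $\sigma$-compact. Its points that are highest or lowest on their vertical lines therefore form a Borel set, which is null by Fubini's theorem. By (P1), the two-sided points form a Borel set of full $\mu$-measure.

\medskip\noindent\textbf{Step 2: transferring edges.}
\emph{Let $G\times H$ be an $I$-box, let $x,x'\in G$ satisfy $h_I(x)=h_I(x')$, and let $y\in H$ be two-sided. If $(x,y)$ is an edge, then so is $(x',y)$.}

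Suppose not. Then $\Phi(\hat x'-\hat y')$ has a constant nonzero sign for $y'$ in some basic set $H'$ with $y\in H'\subset H$. We have $\Phi(\hat x-\hat y-te_d)=t$ for all $t$. Since $y$ is two-sided, $\Phi(\hat x-\hat y')$ has the opposite sign for some $y'\in H'$. These points $y'$ form a nonempty open subset of $X$, which has positive measure. By (P1), one of them satisfies $g_r(y')\ne h_r(x)$ for all $r\in I$. The pairs $(x,y')$ and $(x',y')$ then contradict (P2).

\medskip\noindent\textbf{Step 3: ties determine a hyperplane.}
Let $T_{I,j}$ be the set of $x\in X$ for which
\[
\{\hat x':\ x'\in X,\ |x'-x|<1/j,\ h_I(x')=h_I(x)\}
\]
lies in a hyperplane. Failure of this condition is witnessed by $d+1$ points with affinely independent positions. The complement of $T_{I,j}$ is thus a projection of a $\sigma$-compact set, so $T_{I,j}$ is Borel. These sets increase with $j$. Let $T_I$ be their union.

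Disintegrate $\mu=\int\mu_q\,dq$, where $\mu_q$ is carried by $\{x\in X:\hat x=q\}$ and vanishes for $q\notin B$. Let $\lambda$ be the image of Lebesgue measure under $s\mapsto(s,\varphi(s))$. Define a finite measure on the edges by
\begin{equation}\label{Eq:Zeta}
\zeta:=\int_\Gamma\int_{\R^d}\mu_{q+v}\otimes\mu_q\;dq\,\lambda(dv).
\end{equation}
For a Borel set $S\subset X^2$ with sections $S_x$ and $S^y$, Fubini's theorem gives
\begin{equation}\label{Eq:Sections}
\zeta(S)=\int\Big[\int_\Gamma\mu_{\hat x-v}(S_x)\,\lambda(dv)\Big]\mu(dx)=\int\Big[\int_\Gamma\mu_{\hat y+v}(S^y)\,\lambda(dv)\Big]\mu(dy).
\end{equation}
\emph{We claim that $x\in T_{I(x,y)}$ for $\zeta$-almost every edge $(x,y)$.}

For a set $I$ and an $I$-box $G\times H$, let $S$ be the set of edges $(x,y)$ in the box with $I(x,y)=I$ and $y$ two-sided. By~\eqref{Eq:Sections} and Step~1, these countably many sets cover almost all edges. For almost every $(x,y)\in S$, both brackets in~\eqref{Eq:Sections} are positive, because the part of $S$ on which either bracket vanishes has measure zero. Fix such an edge and define the compact sets
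\[
C:=\overline{\{\hat x-\hat y':(x,y')\in S\}},\qquad
C':=\overline{\{\hat x'-\hat x:\ x'\in G,\ h_I(x')=h_I(x)\}} .
\]
The first bracket is positive, so the horizontal projection of $C$ has positive measure. Every $x'\in S^y$ lies in $G$ and satisfies $h_I(x')=g_I(y)=h_I(x)$. The second bracket is positive, so $C'$ contains a translate of a set of positive $\lambda$-measure. Its horizontal projection thus has positive measure too. By Step~2 and the closedness of $\Gamma$, we have $C+C'\subset\Gamma$. Since $G$ is open, Lemma~\ref{Lem:Sum} gives $x\in T_I$, as claimed.

\medskip\noindent\textbf{Step 4: counting.}
The sets $\bigcap_I\big(T_{I,j}\cup(X\setminus T_I)\big)$ increase to $X$ as $j\to\infty$. Choose one of positive measure and cut it into finitely many small pieces. This gives $j$ and a Borel set $Y$ such that
\[
\mu(Y)>0,\qquad \operatorname{diam}Y<1/j,\qquad Y\cap T_I\subset T_{I,j}\quad\text{for all }I.
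\]
The set $\Omega=\{q:\mu_q(Y)>0\}\subset B$ has positive measure. Put $L=d\,2^\kappa+1$, and take $\delta$ from Lemma~\ref{Lem:Steinhaus}.

Suppose that $\Gamma\cap\{|v|<\delta\}$ does not lie in finitely many hyperplanes. Choose $v_1,\dots,v_L$ in this set successively, each outside the affine hulls of all sets of at most $d$ earlier points. Then no $d+1$ of them lie in a hyperplane. This property is open, and $\lambda$ is positive on every nonempty relatively open subset of $\Gamma$. By~\eqref{Eq:Zeta} and Step~3, we may therefore move the points slightly so that the following also holds. For each $l$ and almost every $q$, we have $x\in T_{I(x,y)}$ for $(\mu_{q+v_l}\otimes\mu_q)$-almost every $(x,y)$.

Choose $q\in\Omega\cap\bigcap_l(\Omega-v_l)$ outside the $L$ exceptional null sets. By Fubini's theorem there is a point $y\in Y$, and there are points $x_1,\dots,x_L\in Y$, such that $\hat x_l=q+v_l$ and $x_l\in T_{I(x_l,y)}$ for all $l$. By the pigeonhole principle, $d+1$ of the sets $I(x_l,y)$ are equal to one set $I$. The corresponding points $x_l$ belong to $T_{I,j}$, are less than $1/j$ apart, and satisfy $h_I(x_l)=g_I(y)$. Their positions $q+v_l$ therefore lie in a hyperplane, which contradicts the choice of the $v_l$.
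\end{proof}

\end{document}
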